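# Empirical likelihood for the two-sample model with estimated coefficients: examples of asymptotic normality beyond $p=n/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciuperca and Salloum proposed an empirical likelihood ratio for testing a change in the $p$ coefficients of a linear model after observation $k$ out of $n$. They proved its asymptotic normality for known first-phase coefficients and $p=o(n^{1/3})$. We study how far $p$ can grow, under the null hypothesis and with $k/n\to\theta^0\in(0,1)$, when these coefficients are estimated on the first phase.

For centred Gaussian covariates and nonzero errors with ten moments, the ratio at the least squares estimator is asymptotically normal whenever $p\to\infty$ and $\limsup p/k<1$. Its centring and variance depend on the error law. For $\theta^0$ close to one, $p/n$ may thus be close to one, although the ratio at the true coefficients is infinite with probability tending to one when $\liminf p/n>1/2$. In the same model, within the range $p=o(n)$, the usual centring $p$ is correct if and only if $p=o(n^{2/3})$.

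For the quadratic version of the test, with Gaussian errors, we prove a lower bound on the size that holds for all first-phase estimators. On a deterministic design satisfying the original assumptions, the size tends to one however slowly $p$ diverges.

## 1 Introduction

When the number $p$ of estimating equations grows with the sample size $n$, the $\chi^2$ limit of the empirical likelihood (EL) ratio is replaced by a normal limit. Hjort et al. (2009) obtained this limit for $p=o(n^{1/3})$, and Chen et al. (2009) for rates approaching $n^{1/2}$. Guo et al. (2014) treated linear regression with a deterministic design. The best rate we know of is $p=o((n/\log n)^{2/3})$, proved by Shen and Xu (2026) for sub-Gaussian estimating functions at a known parameter. It is close to the rate of Portnoy (1988) for exponential families.

There is also a geometric limit. The EL ratio is finite only if the estimating vectors surround the origin. For independent symmetric vectors this fails beyond $p=n/2$ (Wendel, 1962; Tsao, 2004). A known remedy is to add artificial observations (Chen et al., 2008), and Chen et al. (2015) obtain in this way a normal limit for a mean when $p$ is comparable to $n$.

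We consider the two-phase model

$$
Y_i=\begin{cases}\mathbf X_i^\top\boldsymbol\beta+\varepsilon_i,&1\le i\le k,\\ \mathbf X_i^\top\boldsymbol\beta_2+\varepsilon_i,&k<i\le n,\end{cases}\tag{1.1}
$$

where $k$ is given, $\mathbf X_i\in\mathbb R^p$, and the errors are i.i.d. with mean zero and variance $\sigma^2$. The null hypothesis is

$$H_0:\ \boldsymbol\beta=\boldsymbol\beta_2,$$

and $\boldsymbol\beta^0$ denotes the common value. Ciuperca and Salloum (2015) introduced an EL ratio in which both phases share one Lagrange multiplier, together with a simpler quadratic statistic. For deterministic designs and $p=o(n^{1/3})$, they proved that both are asymptotically normal at $\boldsymbol\beta^0$. For applications they recommend replacing $\boldsymbol\beta^0$ in the quadratic statistic by a consistent estimator computed on the first phase.

We analyse this substitution in both statistics, and find that its effects on them are very different.

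* In the EL ratio, it removes the geometric limit. Because the multiplier is shared, the normal equations of the first phase confine it to a bounded set. For centred Gaussian covariates and errors with ten moments, we prove asymptotic normality, after recentring and rescaling, for all $p\to\infty$ with $\limsup p/k<1$. If $k\ge n/2$, the ratio is infinite for $p\ge k$, so the constant 1 is optimal.
* In the quadratic statistic, it creates a bias. For Gaussian errors, a positive bias cannot be reduced, uniformly in $\boldsymbol\beta^0$, by any other first-phase estimator. In particular, consistency of the estimator does not make the test valid.

We know of no earlier normal limit for an EL ratio with more than $n/2$ constraints and without artificial observations or a penalty. The proof uses the comparison inequality of Gordon (1985). Its two-sided use for convex problems is due to Stojnic (2013) and Thrampoulidis et al. (2015), and our scalar saddle problem follows the pattern of Thrampoulidis et al. (2018). Those papers obtain first-order limits. To obtain fluctuations, we keep the additional Gaussian term in Gordon's inequality and remove it at the end by deconvolution. We must also describe the design conditionally on the least squares fit.

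Section 2 gives the statistics, notations and assumptions, and Section 3 the results. Section 4 studies two deterministic designs. The proofs, followed by three lemmas, are in Section 5.

## 2 Preliminaries

Put $\theta=k/n$, $\rho=k/(n-k)$ and $\mathbf z_i(\boldsymbol\beta)=\mathbf X_i(Y_i-\mathbf X_i^\top\boldsymbol\beta)$. With $\log x=-\infty$ for $x\le0$, the EL ratio is

$$
\mathrm{EL}(\boldsymbol\beta)=2\sup_{\boldsymbol\lambda\in\mathbb R^p}\Big\{\sum_{i\le k}\log\big(1+\boldsymbol\lambda^\top\mathbf z_i(\boldsymbol\beta)\big)+\sum_{j>k}\log\big(1-\rho\,\boldsymbol\lambda^\top\mathbf z_j(\boldsymbol\beta)\big)\Big\}.\tag{2.1}
$$

This is the statistic of Ciuperca and Salloum, with their multiplier divided by $\theta$. Their equation for the multiplier is the first-order condition in (2.1).

Let $\mathbf G_1=k^{-1}\sum_{i\le k}\mathbf X_i\mathbf X_i^\top$ and $\mathbf G_2=(n-k)^{-1}\sum_{j>k}\mathbf X_j\mathbf X_j^\top$. The quadratic statistic is built from

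$$
\boldsymbol\psi(\boldsymbol\beta)=\frac1k\sum_{i\le k}\mathbf z_i(\boldsymbol\beta)-\frac1{n-k}\sum_{j>k}\mathbf z_j(\boldsymbol\beta),\qquad \mathbf V_n=\sigma^2\Big(\frac{\mathbf G_1}\theta+\frac{\mathbf G_2}{1-\theta}\Big),
$$

and $Q(\boldsymbol\beta)=n\boldsymbol\psi(\boldsymbol\beta)^\top\mathbf V_n^{-1}\boldsymbol\psi(\boldsymbol\beta)$, standardized by the null mean and variance of $Q(\boldsymbol\beta^0)$. We use it only for Gaussian errors with known variance, in which case it is

$$\mathcal Z(\boldsymbol\beta)=(Q(\boldsymbol\beta)-p)/\sqrt{2p}.$$

The least squares estimator on observations $1,\dots,k$ is denoted by $\hat{\boldsymbol\beta}_k$.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $C$ for a generic constant, and $\le_{\rm st}$ for the stochastic order. Put

$$s=\sqrt{p/k},\qquad c=\sqrt{1-s^2}.$$

Let $\varepsilon,\zeta,g$ be independent, with $\varepsilon$ distributed as $\varepsilon_1/\sigma$ and $\zeta,g$ standard normal. Let $\mu_4=\mathbb E\varepsilon^4$, and define

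$$R_1=c(c\varepsilon-s\zeta),\quad U_1=c(s\varepsilon+c\zeta),\quad R_2=-\rho(\varepsilon-s\zeta/c),\quad U_2=\zeta.$$

In phase $j$, the variable $R_j$ describes a weighted residual, and $U_j$ the covariate in the direction of $\hat{\boldsymbol\beta}_k-\boldsymbol\beta^0$. For $\tau>0$, define

$$
M_s(r,y,\tau,\nu)=\frac1s\max_{v\in\mathbb R}\Big\{\log(1+srv)-s\nu r(v-y)-\frac{(v-y)^2}{2\tau}\Big\},\qquad M_0=ry.\tag{2.2}
$$

For $\pi=(a,b,t)\in\mathbb R^2\times(0,\infty)$ and $\varphi=(m,\nu)\in(0,\infty)\times\mathbb R$, put $S_j=bU_j+ag$ and

$$M^{(1)}=M_s(R_1,S_1,t/m,\nu),\qquad M^{(2)}=M_s(R_2,S_2,t/m,0),$$

$$
F_{s,\rho}(\pi,\varphi)=ma-\frac{mt}2+\frac1s\big(\mathbb EM^{(1)}+\rho^{-1}\mathbb EM^{(2)}\big).\tag{2.3}
$$

### 2.2 Assumptions

**(B1)** $\theta\to\theta^0\in(0,1)$, $p\to\infty$ and $\limsup p/k<1$.

**(B2)** The $\mathbf X_i$ are i.i.d. $\mathcal N_p(\mathbf 0,\boldsymbol\Sigma)$, independent of the errors, with $\boldsymbol\Sigma$ nonsingular.

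**(B3)** The error law does not depend on $n$, has no atom at zero, and satisfies $\mathbb E|\varepsilon_1|^{10}<\infty$.

No bound on the spectrum of $\boldsymbol\Sigma$ is needed, and the errors may be skewed or discrete. Apart from the intercept, (B2) is the law from which Ciuperca and Salloum draw their simulated design. Both of their simulated error laws satisfy (B3).

## 3 Main Results

We first determine when the ratio is finite.

**Proposition 1.**

*(i) For any data, if the $\mathbf X_i$, $i\le k$, with nonzero least squares residual span $\mathbb R^p$, then $\mathrm{EL}(\hat{\boldsymbol\beta}_k)<\infty$. Under (B2) and (B3), this holds almost surely when $p<k$.*

*(ii) Under $H_0$, (B2) and (B3), if $p\ge k\ge n/2$, then the ratio is almost surely infinite at any first-phase least squares estimator.*

*(iii) Under $H_0$, (B2) and (B3), $\mathbb P[\mathrm{EL}(\boldsymbol\beta^0)<\infty]=\mathbb P[\mathrm{Bin}(n-1,1/2)\ge p]$.*

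Part (iii) is Wendel's formula. It shows that, for Gaussian covariates, no normalization of $\mathrm{EL}(\boldsymbol\beta^0)$ has a normal limit when $\liminf p/n>1/2$.

The next proposition defines the centring of $\mathrm{EL}(\hat{\boldsymbol\beta}_k)$. Its proof uses Lemma 1.

**Proposition 2.** *Under (B3), $F_{s,\rho}$ extends continuously to $s=0$. For each $(s,\rho)\in[0,1)\times(0,\infty)$, it is concave in $\pi$, convex in $\varphi$, and has exactly one saddle point. This point is continuous in $(s,\rho)$ and satisfies $a=t>0$. Let $\Lambda(s,\rho)$ be twice the saddle value. As $s\to0$, locally uniformly in $\rho$,*

$$
\Lambda(s,\rho)=1+\frac{\mu_4}2\,\frac{1+\rho^3}{(1+\rho)^2}\,s^2+o(s^2).\tag{3.1}
$$

Our main result covers slow and proportional growth of $p$ together. Its proof uses Proposition 2 and Lemmas 1–3.

**Theorem 1.** *Under $H_0$ and (B1)–(B3),*

$$
\frac{\mathrm{EL}(\hat{\boldsymbol\beta}_k)-p\,\Lambda(s,\rho)}{\omega(s,\rho)\sqrt p}\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1).
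$$

*The function $\omega$, given by (5.10), is continuous and positive on $[0,1)\times(0,\infty)$, and $\omega^2(0,\rho)=2$.*

Inserting (3.1) in Theorem 1 gives the exact range of the usual calibration.

**Corollary 1.** *Under $H_0$ and (B1)–(B3), if $p=o(n)$, then*

$$
\frac{\mathrm{EL}(\hat{\boldsymbol\beta}_k)-p}{\sqrt{2p}}-(1+o(1))\,\frac{\mu_4}{2\sqrt2}\,\frac{\theta^3+(1-\theta)^3}{\theta(1-\theta)}\,\frac{p^{3/2}}n\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,1).
$$

*In this range, $(\mathrm{EL}(\hat{\boldsymbol\beta}_k)-p)/\sqrt{2p}$ therefore converges to $\mathcal N(0,1)$ if and only if $p=o(n^{2/3})$.*

We now turn to the quadratic statistic. A *first-phase estimator* is any measurable function of the design and of $Y_1,\dots,Y_k$. Let $\gamma_1,\dots,\gamma_p$ be the eigenvalues of $\mathbf G_1^{-1}\mathbf G_2$, and put

$$\kappa_j=\frac{\theta\gamma_j+(1-\theta)\gamma_j^2}{1-\theta+\theta\gamma_j}.$$

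**Theorem 2.** *Suppose that the design is deterministic, $\mathbf G_1$ is invertible, the errors are Gaussian with known variance, and $H_0$ holds. For every first-phase estimator $\tilde{\boldsymbol\beta}$ and every $x$,*

$$
\inf_{\boldsymbol\beta^0\in\mathbb R^p}\mathbb P_{\boldsymbol\beta^0}\big[Q(\tilde{\boldsymbol\beta})\le x\big]\le\mathbb P\Big[\sum_{j=1}^p\kappa_jN_j^2\le x\Big],
$$

*where the $N_j$ are independent standard normal variables. For every $\boldsymbol\beta^0$, the law of $Q(\hat{\boldsymbol\beta}_k)$ is that of $\sum_j\kappa_jN_j^2$, so the bound is attained.*

**Corollary 2.** *Assume $H_0$, (B1), (B2), Gaussian errors with known variance, and $p=o(n)$. Conditionally on the design, the following convergences hold in probability.*

*(i) If $p=o(n^{2/3})$, the law of $\mathcal Z(\hat{\boldsymbol\beta}_k)$ tends to $\mathcal N(0,1)$.*

*(ii) If $\theta^0<3/4$ and $p/n^{2/3}\to\infty$, then for every $x$*
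$$\sup_{\tilde{\boldsymbol\beta}}\ \inf_{\boldsymbol\beta^0}\ \mathbb P_{\boldsymbol\beta^0}[\mathcal Z(\tilde{\boldsymbol\beta})\le x]\to0,$$
*where the supremum is over all first-phase estimators.*

**Remark 1.** In Theorem 1 the probability is over both the design and the errors. We do not prove a conditional version. The functions $\Lambda$ and $\omega$ are free of $\boldsymbol\beta^0$, $\boldsymbol\Sigma$ and $\sigma$, but they depend on the standardized error law. We do not treat their estimation, the power of the test, or the boundary case $p/k\to1$.

## 4 Study of two deterministic designs

Let $\mathbf o_1,\dots,\mathbf o_N\in\mathbb R^N$ be orthogonal vectors of norm $\sqrt N$ with entries bounded by $\sqrt2$. The discrete cosine basis provides such vectors.

### 4.1 A normal limit with $p/n$ close to one

Fix $d\ge1$ and vectors $\mathbf a_0,\dots,\mathbf a_d$ that span $\mathbb R^d$ and sum to zero. For $j=1,\dots,N$, stratum $j$ has $d+1$ first-phase observations with covariates $\mathbf o_j\otimes\mathbf a_i$, $0\le i\le d$, and one second-phase observation with covariate $\mathbf o_j\otimes\mathbf a_0$. Then $p/n=d/(d+2)$, the design entries are bounded, and the eigenvalues of $\mathbf V_n$ stay away from zero and infinity.

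**Proposition 3.** *For this design, under $H_0$, suppose that the errors have a fixed bounded density. There are constants $A$ and $B>0$ such that $(\mathrm{EL}(\hat{\boldsymbol\beta}_k)-AN)/(B\sqrt N)$ converges in law to $\mathcal N(0,1)$ as $N\to\infty$. At the same time, $\mathbb P[\mathrm{EL}(\boldsymbol\beta^0)<\infty]\to0$.*

### 4.2 Failure of the quadratic test

Take $N=p$, $n=2k$, and $k$ a multiple of $p$. Use each $\mathbf o_j$ exactly $k/p$ times in the first phase, and put $\mathbf X_{k+i}=2\mathbf X_i$. Let the errors be Gaussian.

The entries are bounded, $\mathbf V_n=10\sigma^2\mathbf I_p$, and all third moments of the $\mathbf z_i(\boldsymbol\beta^0)$ vanish. Hence assumptions (A1)–(A9) of Ciuperca and Salloum hold, with $q=6$, when $p=o(n^{1/3})$. The estimator $\hat{\boldsymbol\beta}_k$ is then consistent, since $\mathbb E\|\hat{\boldsymbol\beta}_k-\boldsymbol\beta^0\|^2=\sigma^2p/k$.

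However, $\kappa_j=4$ for all $j$. By Theorem 2, every first-phase estimator satisfies

$$\inf_{\boldsymbol\beta^0}\mathbb P_{\boldsymbol\beta^0}\big[|\mathcal Z(\tilde{\boldsymbol\beta})|\le x\big]\le\mathbb P\big[4\chi^2_p\le p+x\sqrt{2p}\big]\longrightarrow0,$$

however slowly $p\to\infty$. Their theorem for known $\boldsymbol\beta^0$ thus cannot be extended, under the same assumptions, to any first-phase estimator.

## 5 Appendix

### 5.1 Proposition and Theorem proofs

**Proof of Proposition 1.** (i) The normal equations give $\sum_{i\le k}\mathbf z_i(\hat{\boldsymbol\beta}_k)=\mathbf 0$. Wherever the objective in (2.1) is finite, we therefore have $-1<\boldsymbol\lambda^\top\mathbf z_i(\hat{\boldsymbol\beta}_k)\le k-1$ for $i\le k$. These vectors span $\mathbb R^p$, so $\boldsymbol\lambda$ stays in a bounded set and the supremum is finite.

Given the errors, the $i$-th residual is a rational function of the design. If $p<k$, it is not identically zero, since it equals $\varepsilon_i$ when $\mathbf X_i=\mathbf 0$. It is therefore almost surely nonzero.

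(ii) All first-phase residuals vanish. The $n-k\le p$ second-phase vectors $\mathbf z_j$ are almost surely linearly independent, so all the $\boldsymbol\lambda^\top\mathbf z_j$ can be sent to $-\infty$.

(iii) The directions of the $n$ signed vectors in (2.1) are independent and uniform on the sphere. Almost surely, the supremum is infinite exactly when they lie in a half-space. By Wendel (1962), this has probability $2^{1-n}\sum_{j<p}\binom{n-1}j$. ∎

**Proof of Proposition 2.** When $y$ is linear in $(a,b)$ and $\tau=t/m$, the expression in braces in (2.2) is jointly concave in $(a,b,t,v)$ and affine in $(m,\nu)$. Hence $F=F_{s,\rho}$ is concave–convex.

We have $\mathbb ER_1S_1=0$ and $\mathbb ER_2S_2=\rho bs/c$. With the notation of Lemma 1,

$$
F=ma-\frac{mt}2+\frac bc+\mathbb EN_s(R_1,S_1,t/m,\nu)+\rho^{-1}\mathbb EN_s(R_2,S_2,t/m,0).\tag{5.1}
$$

So $F$ and its gradient in $(\pi,\varphi)$ are jointly continuous up to $s=0$, where

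$$F_{0,\rho}=ma-\frac{mt}2+b+\frac t{2m}\big((1-\nu)^2+\rho\big)-\frac{1+\rho}2(a^2+b^2).$$

Put $\bar\theta=1-\theta=1/(1+\rho)$. The only critical point of $F_{0,\rho}$ is

$$a=t=\sqrt{\theta\bar\theta},\qquad b=\bar\theta,\qquad m=\sqrt\rho,\qquad\nu=1.\tag{5.2}$$

There $t/m=\bar\theta$ and $F_{0,\rho}=1/2$.

*Existence for $0<s<1$.* For pairs $V=(V_1,V_2)$ of square-integrable functions of $(\varepsilon,\zeta,g)$, put $\|V\|^2=\mathbb EV_1^2+\rho^{-1}\mathbb EV_2^2$ and

$$J(V)=s^{-2}\big\{\mathbb E\log(1+sR_1V_1)+\rho^{-1}\mathbb E\log(1+sR_2V_2)\big\}.$$

With $S=(S_1,S_2)$, pointwise maximization and Lemma 1(i) give

$$
F=ma-\frac{mt}2+\max_V\Big\{J(V)-\frac\nu s\mathbb ER_1V_1-\frac m{2ts^2}\|V-S\|^2\Big\}.\tag{5.3}
$$

Consider the problem of maximizing $J(V)$ over $(a,b,V)$ subject to

$$\mathbb ER_1V_1=0,\qquad\|V-S\|\le sa.\tag{5.4}$$

The feasible points with $J>-\infty$ form a bounded set. Indeed, they satisfy $sR_1V_1>-1$, hence $\mathbb E|R_1V_1|\le2/s$. Suppose that $\|(a,b)\|\to\infty$ along such points. Since $R_1\neq0$ almost surely, $V_1/\|(a,b)\|\to0$ in probability. By Fatou's lemma, a limit $(a',b')$ of $(a,b)/\|(a,b)\|$ satisfies

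$$c^2b'^2+a'^2=\mathbb E(b'U_1+a'g)^2\le s^2a'^2.$$

This is impossible because $s<1$.

The functional $J$ is concave. It is upper semicontinuous, by Fatou's lemma applied to $x-\log(1+x)\ge0$, and hence weakly upper semicontinuous. The maximum $J^*$ is therefore attained at some $(a^*,b^*,V^*)$.

Let $\Omega=\{|\varepsilon|,|\zeta|,|g|\le T\}$, and take

$$b=0,\qquad V_1=ag\mathbf 1_\Omega,\qquad V_2=a(g+\delta R_2)\mathbf 1_\Omega.$$

For large $T$ and small $\delta>0$, (5.4) holds with strict inequality. For small $a>0$, we have $J(V)>0$. Thus $J^*>0$.

If $a=0$, then $V_j=bU_j$. As $R_1U_1$ is unbounded below and $R_2U_2$ is unbounded above, $J>-\infty$ then forces $b=0$ and $J=0$. Hence $a^*>0$.

Adding small multiples of $R_1\mathbf 1_\Omega$ to the $V_1$ just constructed shows that the value of the problem remains above $-\infty$ when both constraints are slightly perturbed. This value is concave in the perturbation, so it has a supergradient at zero. There are therefore $m^*\ge0$ and $\nu^*$ such that

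$$J(V)-\frac{\nu^*}s\mathbb ER_1V_1+m^*\Big(a-\frac{\|V-S\|}s\Big)\le J^*\quad\text{for all }(a,b,V).$$

Since $J$ is unbounded in $V_2$, we have $m^*>0$. The inequality in (5.4) is thus an equality at the optimum. Put $t^*=a^*$. By (5.3) and $t/2+x^2/(2t)\ge x$, we get $F(\pi,\varphi^*)\le J^*$ for all $\pi$. Taking $V=V^*$ in (5.3) gives $F(\pi^*,\varphi)\ge J^*$ for all $\varphi$. So $(\pi^*,\varphi^*)$ is a saddle point.

*Uniqueness.* At any saddle point, the derivatives in $\nu,t,m$ vanish. The maximizer $V$ in (5.3) then satisfies $\mathbb ER_1V_1=0$ and $\|V-S\|=st=sa$. Hence it is feasible and $J(V)=J^*$. By strict concavity of $J$, $V=V^*$. With $w_j=1/(1+sR_jV_j^*)$ and $\tau=t/m$, Lemma 1(i) gives

$$V_2^*=b\zeta+ag+s\tau R_2w_2,\qquad V_1^*=S_1+s\tau R_1(w_1-\nu).$$

For almost every $(\varepsilon,\zeta)$, $w_2$ is a positive and strictly monotone function of $g$, so it is not affine. Thus $\zeta$, $g$ and $R_2w_2$ are linearly independent. The first equation determines $b,a,\tau$, and the second determines $\nu$.

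*Continuity.* Let $B_1,B_2$ be small closed cubes centred at $\pi^*,\varphi^*$. For $\pi\ne\pi^*$ and $\varphi\ne\varphi^*$,

$$\min_{B_2}F(\pi,\cdot)<F(\pi^*,\varphi^*)<\max_{B_1}F(\cdot,\varphi).\tag{5.5}$$

Indeed, if the first inequality failed, $\varphi^*$ would be a local, hence global, minimizer of $F(\pi,\cdot)$, and $(\pi,\varphi^*)$ would be a second saddle point. The other inequality is symmetric. By (5.5), the saddle points of $F_{s',\rho'}$ on $B_1\times B_2$ converge to the centre as $(s',\rho')\to(s,\rho)$. They are eventually interior, hence global.

*Expansion.* Put $D=a^2+b^2$. Direct calculation gives the following moments. The errors are $O(s^4)$ in the first two columns and $O(s^2)$ in the last two.

| $j$ | $\mathbb ER_j^2$ | $\mathbb ER_j^2S_j^2$ | $\mathbb ER_j^3S_j$ | $\mathbb ER_j^3S_j^3$ |
|---|---|---|---|---|
| 1 | $1-s^2$ | $D+s^2((\mu_4-5)b^2-a^2)$ | $(\mu_4-3)bs$ | $3(\mu_4-3)bDs$ |
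| 2 | $\rho^2(1+s^2)$ | $\rho^2(D+s^2(D+2b^2))$ | $3\rho^3bs$ | $9\rho^3bDs$ |

At $s=0$, $S_j$ is $\mathcal N(0,D)$ and independent of $R_j$. By (5.1), Lemma 1(iii) and dominated convergence,

$$F_{s,\rho}=F_{0,\rho}+s^2F^{[2]}+o(s^2)$$

locally uniformly, with $F^{[2]}$ continuous. At (5.2), where $b=D=t/m=\bar\theta$, the last three terms of (5.1) contribute

$$
F^{[2]}=\frac{\bar\theta}2+\Big\{\frac{\theta\bar\theta}2+\Big(\frac{\mu_4}4-\frac12\Big)\bar\theta^2\Big\}+\Big\{-\theta\bar\theta+\frac{\mu_4}4\rho^3\bar\theta^2\Big\}=\frac{\mu_4}4(1+\rho^3)\bar\theta^2.
$$

Let $(\pi_s,\varphi_s)$ be the saddle point of $F_{s,\rho}$. The saddle inequalities give

$$(F_{s,\rho}-F_{0,\rho})(\pi_0,\varphi_s)\le\tfrac12(\Lambda-1)\le(F_{s,\rho}-F_{0,\rho})(\pi_s,\varphi_0).$$

Relation (3.1) follows by continuity of the saddle point. ∎

**Proof of Theorem 1.** The statistic is invariant under invertible linear maps of the covariates and under scaling of the errors. We take $\boldsymbol\Sigma=\mathbf I_p$ and $\sigma=1$. Passing to subsequences, we suppose that $s\to s_0\in[0,1)$. Write $F=F_{s,\rho}$, with saddle point $\pi_n=(a_n,b_n,t_n)$, $\varphi_n=(m_n,\nu_n)$ and saddle value $F^*=\Lambda(s,\rho)/2$.

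*Step 1. An auxiliary function.* We use the objects of Lemma 2. With $\Phi(\mathbf v)=\sum_i\log(1+sr_iv_i)$,

$$L:=\tfrac12\mathrm{EL}(\hat{\boldsymbol\beta}_k)=\sup_{b\in\mathbb R,\ \boldsymbol\lambda\in\mathbb R^{p-1}}\Phi\big(b\mathbf x+(\mathbf A+\mathbf D)\boldsymbol\lambda\big).$$

Here $\mathbf x$ and the columns of $\mathbf A$ and $\mathbf D$ lie in the hyperplane $W=\mathbf e^\perp$. Given the $\sigma$-field $\mathcal G$, the matrix $\mathbf A$ is standard Gaussian on $W$, and $\|\mathbf D\|=o_{\mathbb P}(1)$.

Let $\mathbf g\in\mathbb R^n$, $\mathbf h\in\mathbb R^{p-1}$ and $g_0\in\mathbb R$ be standard Gaussian, independent of each other and of everything else. Let $\mathbf P$ be the projection onto $W$, and put $\mathbf y=b\mathbf x+a\mathbf P\mathbf g$. Define the concave–convex function $F_n$ by

$$
pF_n(\pi,\varphi)=\sqrt p\,ma\|\mathbf h\|-\frac{pmt}2+\max_{\mathbf v\in\mathbb R^n}\Big\{\Phi(\mathbf v)-s\nu\,\mathbf e^\top(\mathbf v-\mathbf y)-\frac m{2t}\|\mathbf v-\mathbf y\|^2\Big\}.\tag{5.6}
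$$

The maximum equals $s\sum_iM_s(r_i,y_i,t/m,\nu\mathbf 1_{i\le k})$. Its terms are dependent only through the six variables

$$\hat\xi_1=\frac1k\sum_{i\le k}(\varepsilon_i^2-1),\qquad\hat\xi_2=\frac1k\sum_{i\le k}\varepsilon_i\zeta_i,\qquad\hat\xi_3=\frac1k\sum_{i\le k}(\zeta_i^2-1),$$

$$\hat\xi_4=\frac{\mathbf e^\top\mathbf g}{\|\mathbf e\|^2},\qquad\hat\xi_5=\alpha-\arcsin s,\qquad\hat\xi_6=\frac\chi{\sqrt k}-c.$$

To make this precise, for $\xi\in\mathbb R^6$ near zero put $\alpha'=\arcsin s+\xi_5$, $\varsigma=\sqrt{1+\xi_1}$, $\varepsilon'=\varepsilon/\varsigma$ and

$$\zeta'=\frac{\zeta-\xi_2\varepsilon/\varsigma^2}{\sqrt{1+\xi_3-\xi_2^2/\varsigma^2}},\qquad R_1^\xi=\varsigma\cos\alpha'\,(\varepsilon'\cos\alpha'-\zeta'\sin\alpha'),$$

$$U_1^\xi=(c+\xi_6)(\varepsilon'\sin\alpha'+\zeta'\cos\alpha'),\qquad R_2^\xi=-\rho\Big(\varepsilon-\frac{\varsigma\sin\alpha'}{c+\xi_6}\zeta\Big),$$

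$$M^{(1)}_\xi=M_s\big(R_1^\xi,\ bU_1^\xi+a(g-\xi_4R_1^\xi),\ t/m,\ \nu\big),\qquad M^{(2)}_\xi=M_s(R_2^\xi,S_2,t/m,0).$$

If observation $i$ is in phase $j$, its term is $M^{(j)}_{\hat\xi}$ evaluated at $(\varepsilon_i,\zeta_i,g_i)$. At $\xi=0$ we recover $M^{(j)}$.

If $\chi_q^2$ is chi-square with $q\to\infty$ degrees of freedom, then $\chi_q-\sqrt q$ tends in law to $\mathcal N(0,1/2)$. It follows that $\sqrt k\hat\xi_5$, $\sqrt k\hat\xi_6$ and $\|\mathbf h\|-\sqrt p$ each tend to $\mathcal N(0,1/2)$. They are independent of each other and of the $(\varepsilon_i,\zeta_i,g_i)$. Also,

$$\sqrt k\hat\xi_4=c^{-2}k^{-1/2}\sum_{i\le k}R_1(\varepsilon_i,\zeta_i)g_i+o_{\mathbb P}(1).$$

In particular, $\hat\xi/s=O_{\mathbb P}(p^{-1/2})$.

*Step 2. Expansion of $F_n$.* Let $\tilde F(\pi,\varphi,\xi')$ be (2.3) with $M^{(j)}_{s\xi'}$ in place of $M^{(j)}$. Decompose $M_s=ry+sN_s$ as in Lemma 1. The expectation of the term $ry$ is smooth in all parameters and vanishes at $s=0$, so it remains smooth after division by $s$. By Lemma 1(ii), $\tilde F$ and its gradient in $(\pi,\varphi,\xi')$ are thus jointly continuous up to $s=0$. At the saddle point and $\xi'=0$, its gradient in $\xi'$ is

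$$\mathbf d=(d_1,\dots,d_6)=\nabla_\xi\big(\mathbb EM^{(1)}_\xi+\rho^{-1}\mathbb EM^{(2)}_\xi\big)\big|_{\xi=0}.$$

For deterministic $\xi$, let $\mathbb G_n(\pi,\varphi,\xi)$ be $k^{-1/2}$ times the centred sum of the $n$ terms. Then

$$F_n(\pi,\varphi)=\tilde F(\pi,\varphi,\hat\xi/s)+p^{-1/2}\big\{ma(\|\mathbf h\|-\sqrt p)+\mathbb G_n(\pi,\varphi,\hat\xi)\big\}.$$

By Lemma 1(ii), the terms and their local Lipschitz constants in $(\pi,\varphi,\xi)$ are bounded by $C(1+|\varepsilon_i|+|\zeta_i|+|g_i|)^4$. This bound is square integrable and uniform in $s$. For such a class, the expected oscillation of the empirical process on a ball of radius $\eta$ is at most $C\eta$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

Consequently, $F_n-F=O_{\mathbb P}(p^{-1/2})$ uniformly on a fixed small neighbourhood of $(\pi_n,\varphi_n)$. Uniformly on any shrinking neighbourhood,

$$F_n-F=p^{-1/2}(\Gamma_n+o_{\mathbb P}(1)),\tag{5.7}$$

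where

$$\Gamma_n=m_na_n(\|\mathbf h\|-\sqrt p)+\mathbb G_n(\pi_n,\varphi_n,0)+\sqrt k\,\mathbf d^\top\hat\xi.$$

Let $B_1,B_2$ be the closed cubes of half-side $\eta$ centred at $\pi_n,\varphi_n$. Apply (5.5) to the limit of $F$, on the boundaries of these cubes. Since $\min_{B_2}F_n$ is concave and $\max_{B_1}F_n$ is convex, the gaps extend outside the cubes. For each fixed small $\eta$, with probability tending to one,

$$
\sup_{\pi\notin\operatorname{int}B_1}\min_{B_2}F_n\le F^*-p^{-1/4},\qquad\inf_{\varphi\notin\operatorname{int}B_2}\max_{B_1}F_n\ge F^*+p^{-1/4}.\tag{5.8}
$$

By a diagonal argument, this remains true for some $\eta=\eta_n\to0$, which we now fix. Combining (5.7), (5.8) and $F(\pi,\varphi_n)\le F^*\le F(\pi_n,\varphi)$ gives

$$
\sup_\pi\min_{B_2}F_n\le F^*+\frac{\Gamma_n+o_{\mathbb P}(1)}{\sqrt p},\qquad\inf_\varphi\max_{B_1}F_n\ge F^*+\frac{\Gamma_n+o_{\mathbb P}(1)}{\sqrt p}.\tag{5.9}
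$$

With all quantities evaluated at the saddle point, define

$$
\begin{aligned}\omega^2(s,\rho)={}&4\operatorname{Var}\big(M^{(1)}+d_1\varepsilon^2+d_2\varepsilon\zeta+d_3\zeta^2+d_4c^{-2}R_1g\big)\\&+4\rho^{-1}\operatorname{Var}M^{(2)}+2(d_5^2+d_6^2-m^2a^2).\end{aligned}\tag{5.10}
$$

This function is continuous by dominated convergence. Let $\omega_0^2,m_0,a_0$ be the limits of $\omega^2(s,\rho),m_n,a_n$. By Step 1 and Lindeberg's theorem,

$$\Gamma_n\xrightarrow{\ \mathcal L\ }\mathcal N(0,\ \omega_0^2/4+m_0^2a_0^2).\tag{5.11}$$

*Step 3. Comparison of $L$ with $F_n$.* For $\mathbf u\in W$, put

$$\Psi(\mathbf u)=\sup_{\mathbf v\in W}\{\Phi(\mathbf v)-\sqrt p\,\mathbf u^\top\mathbf v\},\qquad H(b,\boldsymbol\lambda,\mathbf u)=\Psi(\mathbf u)+\sqrt p\,\mathbf u^\top\big(b\mathbf x+(\mathbf A+\mathbf D)\boldsymbol\lambda\big).$$

By Fenchel–Moreau duality, $L=\sup_{b,\boldsymbol\lambda}\inf_{\mathbf u\in W}H$. Since $\Phi$ is finite near zero, Lagrange duality also gives $\Psi(\mathbf u)=\inf_\nu\Psi(\mathbf u,\nu)$, where

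$$\Psi(\mathbf u,\nu)=\sup_{\mathbf v\in\mathbb R^n}\{\Phi(\mathbf v)-(\sqrt p\,\mathbf u+s\nu\mathbf e)^\top\mathbf v\}=\sum_i(w_i-1-\log w_i).$$

Here $w_i=(\sqrt ku_i+\nu e_i)/r_i$. This function is continuous on the open set where all $w_i>0$, and infinite elsewhere. In particular, $\Psi(\mathbf 0)=\infty$.

Introduce the convex compact sets

$$\mathcal K_1=\{|b-b_n|\le1,\ \|\boldsymbol\lambda\|\le a_n+1\},\qquad\mathcal K_2=\{\mathbf u\in W:\|\mathbf u\|\le m_n+1\},$$

and, in their interiors, the shells

$$\mathcal S_1=\{|b-b_n|\le\eta,\ |\|\boldsymbol\lambda\|-a_n|\le\eta\},\qquad\mathcal S_2=\{\mathbf u\in W:|\|\mathbf u\|-m_n|\le\eta\}.$$

The function $\Psi$ is convex and lower semicontinuous, and it is finite at small positive multiples of $\mathbf r-\mathbf e$. So $H$ has a saddle point on $\mathcal K_1\times\mathcal K_2$. Denote its value by $L'$.

For a compact set $\mathcal C_1\subset\mathcal K_1$, the minimax theorem in $(\mathbf u,\mathbf v)$ gives

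$$
\max_{\mathcal C_1}\min_{\mathcal K_2}H\le\sup_{\mathcal C_1,\ \mathbf v\in W}\ \min_{\mathbf u\in\mathcal S_2}\big\{\Phi(\mathbf v)+\sqrt p\,\mathbf u^\top(b\mathbf x+(\mathbf A+\mathbf D)\boldsymbol\lambda-\mathbf v)\big\}.
$$

Let $\mathcal U(\mathcal C_1)$ be the right side after deleting $\mathbf D$ and adding $\sqrt p\,g_0\|\mathbf u\|\|\boldsymbol\lambda\|$ to the objective. These modifications change it by $O_{\mathbb P}(\sqrt p)$.

Apply Lemma 3 conditionally on $\mathcal G$. With $a=\|\boldsymbol\lambda\|$, the comparison objective is

$$\Phi(\mathbf v)+\sqrt p\,\mathbf u^\top(\mathbf y-\mathbf v)+\sqrt p\,\|\mathbf u\|\mathbf h^\top\boldsymbol\lambda.$$

Its minimum over $\mathbf u\in W$ with $\|\mathbf u\|=m$ is at most

$$\Phi(\mathbf v)-\sqrt p\,m\|\mathbf v-\mathbf y\|+\sqrt p\,ma\|\mathbf h\|.$$

By continuity we may exclude $\mathbf v=\mathbf y$ from the supremum. Take $t=\|\mathbf v-\mathbf y\|/\sqrt p$. As $\mathbf e^\top(\mathbf v-\mathbf y)=0$, the last expression is at most $pF_n(a,b,t,m,\nu)$ for every $\nu$. Hence

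$$\mathcal U(\mathcal C_1)\ \le_{\rm st}\ p\sup_{(b,\boldsymbol\lambda)\in\mathcal C_1,\ t>0}\ \min_{B_2}F_n(\|\boldsymbol\lambda\|,b,t,\cdot).\tag{5.12}$$

For a compact set $\mathcal C_2\subset\mathcal K_2$, we have $\min_{\mathcal C_2}\max_{\mathcal K_1}H\ge\min_{\mathcal C_2}\max_{\mathcal S_1}H$. Let $\mathcal V(\mathcal C_2)$ be this right side after the same modifications. Apply Lemma 3 with outer index $(\mathbf u,\nu)$. With $m=\|\mathbf u\|$, the maximum of the comparison objective over $\|\boldsymbol\lambda\|=a$ is

$$\Psi(\mathbf u,\nu)+\sqrt p\,\mathbf u^\top\mathbf y+\sqrt p\,ma\|\mathbf h\|.$$

This is at least $pF_n(a,b,t,m,\nu)$ for every $t>0$, because

$$\sqrt p\,\mathbf u^\top(\mathbf v-\mathbf y)\le\frac{pmt}2+\frac m{2t}\|\mathbf v-\mathbf y\|^2.$$

Hence

$$\mathcal V(\mathcal C_2)\ \ge_{\rm st}\ p\inf_{\mathbf u\in\mathcal C_2\setminus\{\mathbf 0\},\ \nu}\ \max_{B_1}F_n(\cdot,\|\mathbf u\|,\nu).\tag{5.13}$$

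*Step 4. Localization and deconvolution.* We use (5.12) and (5.13) three times.

First take $\mathcal C_j=\mathcal K_j$. By (5.9), $L'=pF^*+O_{\mathbb P}(\sqrt p)$.

Next take for $\mathcal C_j$ the closure of $\mathcal K_j\setminus\mathcal S_j$. By (5.8),

$$\max_{\mathcal C_1}\min_{\mathcal K_2}H\le pF^*-p^{3/4}+O_{\mathbb P}(\sqrt p),\qquad\min_{\mathcal C_2}\max_{\mathcal K_1}H\ge pF^*+p^{3/4}+O_{\mathbb P}(\sqrt p).$$

With probability tending to one, the saddle point therefore lies in $\mathcal S_1\times\mathcal S_2$. It is then interior, hence global, and

$$L=L'=\max_{\mathcal S_1}\min_{\mathcal K_2}H=\min_{\mathcal S_2}\max_{\mathcal K_1}H.$$

Finally take $\mathcal C_j=\mathcal S_j$. On the shells, the modifications add $\sqrt p\,m_na_ng_0+o_{\mathbb P}(\sqrt p)$ uniformly. Thus

$$\mathcal V(\mathcal S_2)+o_{\mathbb P}(\sqrt p)\le L+\sqrt p\,m_na_ng_0\le\mathcal U(\mathcal S_1)+o_{\mathbb P}(\sqrt p).$$

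By (5.9) and (5.11)–(5.13),

$$\frac{L-pF^*}{\sqrt p}+m_na_ng_0\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,\ \omega_0^2/4+m_0^2a_0^2).\tag{5.14}$$

The variable $g_0$ is independent of $L$. Dividing characteristic functions shows that $\omega_0^2\ge0$ and that $2(L-pF^*)/\sqrt p$ converges in law to $\mathcal N(0,\omega_0^2)$.

*Step 5. Positivity of the variance.* At $s=0$, we have $M^{(1)}=\varepsilon(b\zeta+ag)$, $M^{(2)}=-\rho M^{(1)}$ and $\mathbf d=(0,-b,0,-a,b,0)$. By (5.2) and (5.10),

$$\omega^2(0,\rho)=0+4\theta+2(\bar\theta^2-\theta^2)=2.$$

For $s_0>0$, put $\bar M=\mathbb E[M^{(2)}\mid\varepsilon,\zeta]$ and

$$\Xi_n=k^{-1/2}\sum_{j>k}\big(\bar M(\varepsilon_j,\zeta_j)-\mathbb E\bar M\big).$$

The comparisons (5.12) and (5.13) hold conditionally on $\mathcal G$, and $\Xi_n$ is $\mathcal G$-measurable. We may therefore subtract $\Xi_n$ both from the left side of (5.14) and from $\Gamma_n$. This lowers the limiting variance by $\rho^{-1}\operatorname{Var}\bar M$. Dividing characteristic functions again gives, at the limiting parameters,

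$$\omega_0^2/4\ge\rho^{-1}\operatorname{Var}\bar M.$$

It remains to see that $\bar M$ is not constant. Fix $\varepsilon\ne0$; then $\bar M$ is continuously differentiable in $\zeta$. If $b\ne0$, its derivative at $\zeta=c\varepsilon/s$, where $R_2=0$, equals $\rho b\varepsilon\ne0$ by (5.16) below. If $b=0$, the choice $v=\operatorname{sign}r$ in (2.2) shows that $\bar M\to\infty$ as $|\zeta|\to\infty$.

Hence $\omega_0>0$. Every point of $[0,1)\times(0,\infty)$ is such a limit, so $\omega$ is positive throughout. ∎

**Proof of Theorem 2.** By the normal equations,

$$\boldsymbol\psi(\hat{\boldsymbol\beta}_k)=\mathbf G_2(\hat{\boldsymbol\beta}_k-\boldsymbol\beta^0)-\frac1{n-k}\sum_{j>k}\mathbf X_j\varepsilon_j.$$

This vector is centred Gaussian with covariance

$$\mathbf C=\sigma^2\Big(\frac{\mathbf G_2\mathbf G_1^{-1}\mathbf G_2}k+\frac{\mathbf G_2}{n-k}\Big).$$

Simultaneous diagonalization of $\mathbf G_1$ and $\mathbf G_2$ shows that $n\mathbf V_n^{-1}\mathbf C$ has eigenvalues $\kappa_j$. This proves the last assertion.

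Give $\boldsymbol\beta^0$ the prior $\mathcal N_p(\mathbf 0,T\mathbf I_p)$. Given $Y_1,\dots,Y_k$, it is Gaussian with covariance $\boldsymbol\Sigma_T=(k\sigma^{-2}\mathbf G_1+T^{-1}\mathbf I_p)^{-1}$, while $\tilde{\boldsymbol\beta}$ is fixed. So $\boldsymbol\psi(\tilde{\boldsymbol\beta})$ is conditionally Gaussian with covariance

$$\mathbf C_T=\mathbf G_2\boldsymbol\Sigma_T\mathbf G_2+\sigma^2\mathbf G_2/(n-k).$$

Among Gaussian laws with a given covariance, the centred one gives the largest probability to a symmetric convex set (Anderson, 1955). Hence the prior average of $\mathbb P_{\boldsymbol\beta^0}[Q(\tilde{\boldsymbol\beta})\le x]$ is at most the $\mathcal N_p(\mathbf 0,\mathbf C_T)$-probability of $\{n\boldsymbol\psi^\top\mathbf V_n^{-1}\boldsymbol\psi\le x\}$. This set is closed and $\mathbf C_T\to\mathbf C$ as $T\to\infty$, which gives the bound. ∎

**Proof of Corollary 2.** Take $\boldsymbol\Sigma=\mathbf I_p$ and put $\mathbf E_j=\mathbf G_j-\mathbf I_p$. Standard Wishart estimates give $\|\mathbf E_j\|=o_{\mathbb P}(1)$, $\operatorname{tr}\mathbf E_j=o_{\mathbb P}(1)$, $\operatorname{tr}\mathbf E_1\mathbf E_2=O_{\mathbb P}(p/n)$, and

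$$\operatorname{tr}\mathbf E_1^2=(1+o_{\mathbb P}(1))\frac{p^2}k,\qquad\operatorname{tr}\mathbf E_2^2=(1+o_{\mathbb P}(1))\frac{p^2}{n-k}.$$

Use $\mathbf G_1^{-1}\mathbf G_2-\mathbf I_p=(\mathbf I_p-\mathbf E_1+\mathbf G_1^{-1}\mathbf E_1^2)(\mathbf E_2-\mathbf E_1)$. It gives $\max_j|\gamma_j-1|=o_{\mathbb P}(1)$ and

$$\sum_j(\gamma_j-1)=(1+o_{\mathbb P}(1))\frac{p^2}k+o_{\mathbb P}(1),\qquad\sum_j(\gamma_j-1)^2=(1+o_{\mathbb P}(1))\frac{p^2}{k\bar\theta}.$$

By Taylor's formula,

$$\kappa_j=1+2\bar\theta(\gamma_j-1)+\bar\theta(1-2\theta)(\gamma_j-1)^2+O(|\gamma_j-1|^3).$$

Therefore

$$\sum_j\kappa_j=p+(3-4\theta+o_{\mathbb P}(1))\frac{p^2}k+o_{\mathbb P}(1).$$

Since $\max_j|\kappa_j-1|=o_{\mathbb P}(1)$, the conditional law of $\sum_j\kappa_j(N_j^2-1)/\sqrt{2p}$ tends to $\mathcal N(0,1)$. Both assertions follow from Theorem 2. ∎

**Proof of Proposition 3.** The least squares fit and (2.1) split over the strata. In one stratum, denote the first-phase errors by $\varepsilon_0,\dots,\varepsilon_d$, their mean by $\bar\varepsilon$, and the second-phase error by $\varepsilon'$.

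The vectors $(\mathbf a_i^\top\boldsymbol\lambda)_{0\le i\le d}$ are exactly the vectors with zero sum. So all first-phase residuals equal $\bar\varepsilon$, and the second-phase residual is $\varepsilon'-\varepsilon_0+\bar\varepsilon$. Put $T=\rho(\varepsilon'-\varepsilon_0+\bar\varepsilon)/\bar\varepsilon$. By concavity of the logarithm, the stratum contributes $2f(T)$, where

$$f(T)=\max_{-1<x<d}\{\log(1+x)+d\log(1-x/d)+\log(1-Tx)\}.$$

We have $0\le f(T)\le\log(1+d|T|)$. As $\bar\varepsilon$ has a bounded density, $f(T)$ is square integrable. It is not constant, because $T$ has a density and $f$ is strictly monotone on each half-line. The classical central limit theorem gives the first assertion.

Fix $\boldsymbol\lambda\in\mathbb R^d$ with all $\mathbf a_i^\top\boldsymbol\lambda\ne0$. With a fixed positive probability, the signs of the errors in a stratum make all its terms in $\mathrm{EL}(\boldsymbol\beta^0)$ tend to infinity along $\boldsymbol\lambda$. The second assertion follows by independence of the strata. ∎

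### 5.2 Lemmas

The first lemma controls (2.2) uniformly down to $s=0$.

**Lemma 1.** *Let $0\le s\le1$, and let $(\tau,\nu)$ range over a compact subset of $(0,\infty)\times\mathbb R$. Put $K=1+|r|+|y|$ and $\bar\nu=1-\nu$.*

*(i) The maximizer in (2.2) satisfies $v=y+s\tau r(w-\nu)$, where $w=1/(1+srv)>0$, and $|v|\le CK$.*

*(ii) We have $|\partial_rM_s|+|\partial_yM_s|\le CK^3$ and $|M_s|+|\partial_\tau M_s|+|\partial_\nu M_s|\le CK^4$. Moreover, $M_s=ry+sN_s$, where $N_s$ and its first derivatives in $(r,y,\tau,\nu)$ are jointly continuous in all variables and bounded by $CK^6$.*

*(iii) We have*
$$N_s=\frac{r^2}2(\tau\bar\nu^2-y^2)+\frac{sr^3}3(y^3-3\tau\bar\nu y)+s^2\tilde N_s,$$
*where $\tilde N_s$ is jointly continuous, $|\tilde N_s|\le CK^{10}$, and*
$$\tilde N_0=\frac{r^4}4\big((4\bar\nu+2)\tau y^2-2\tau^2\bar\nu^2-y^4\big).$$

**Proof.** Put $x=sr$ and $\Upsilon=1+|y|$. The first-order condition gives the formula for $v$, and

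$$1/w=1+xy+\tau x^2(w-\nu).\tag{5.15}$$

This equation has exactly one positive root, which is smooth in $(x,y,\tau,\nu)$ by the implicit function theorem. If $w>\max(2,2|\nu|)$, then $xy+\tau x^2w/2\le-1/2$. This implies $|x|w\le2|y|/\tau$ and, by minimizing the quadratic in $x$, $w\le y^2/\tau$. In all cases, therefore,

$$w\le C\Upsilon^2,\qquad|x|w+|v|\le C(|x|+|y|).$$

The envelope theorem gives

$$
\begin{aligned}\partial_yM_s&=rw,&\partial_rM_s&=wv-\nu(v-y),\\ \partial_\tau M_s&=\tfrac12sr^2(w-\nu)^2,&\partial_\nu M_s&=-s\tau r^2(w-\nu).\end{aligned}\tag{5.16}
$$

Since $w-1=-xwv$, we have $\partial_yM_s=r-sr^2wv$ and $\partial_rM_s=y+xI(x)$, where

$$I(x)=\tau\bar\nu(w-\nu)-wv^2,\qquad|I(x)|\le C\Upsilon^2(\Upsilon+|x|)^2.$$

Also $M_s=0$ at $r=0$, so $N_s=\int_0^rqI(sq)\,dq$. These formulas and bounds prove (i) and (ii).

Expanding (5.15) gives

$$w=1-xy+x^2(y^2-\tau\bar\nu)+O(x^3),\qquad v=y+x\tau\bar\nu-x^2\tau y+O(x^3).$$

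Hence $I(x)=\tau\bar\nu^2-y^2+x(y^3-3\tau\bar\nu y)+x^2\tilde I(x)$, where $\tilde I$ is smooth and

$$\tilde I(0)=(4\bar\nu+2)\tau y^2-2\tau^2\bar\nu^2-y^4.$$

If $|x|\Upsilon\ge1/2$, the bound on $I$ gives $|\tilde I|\le C\Upsilon^6$. Otherwise, replace $(x,y,\tau)$ by $(x\Upsilon,y/\Upsilon,\tau/\Upsilon^2)$. This preserves $w$ and divides $I$ by $\Upsilon^2$. The new variables lie in the compact set $\{|x|\le1/2,\ |y|\le1,\ 0\le\tau\le C\}$, on which the root of (5.15) is smooth. Taylor's formula then gives $|\tilde I|\le C\Upsilon^4$. Since $\tilde N_s=\int_0^rq^3\tilde I(sq)\,dq$, (iii) follows. ∎

The next lemma describes the design given the least squares fit.

**Lemma 2.** *Assume $H_0$ and (B1)–(B3), with $\boldsymbol\Sigma=\mathbf I_p$ and $\sigma=1$. For large $n$, on an enlarged probability space, there are variables $\zeta_1,\dots,\zeta_n$, $\alpha\in(0,\pi/2)$ and $\chi>0$, independent of each other and of the errors, with the following properties.*

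*The $\zeta_i$ are standard normal, $\tan^2\alpha$ is a ratio of independent $\chi_p^2$ and $\chi_{k-p}^2$ variables, and $\chi^2$ has the $\chi^2_{k-p+1}$ law. Let $\mathcal G$ be generated by these variables and the errors. Let $\ell$ be the norm of $(\varepsilon_i)_{i\le k}$, and let $\mathbf q_1,\mathbf q_2$ be the Gram–Schmidt orthonormalization of $(\varepsilon_i)_{i\le k}$, $(\zeta_i)_{i\le k}$. Define*

$$(r_i)_{i\le k}=\ell\cos\alpha\,(\mathbf q_1\cos\alpha-\mathbf q_2\sin\alpha),\qquad(x_i)_{i\le k}=\chi(\mathbf q_1\sin\alpha+\mathbf q_2\cos\alpha),$$

$$r_j=-\rho\Big(\varepsilon_j-\frac{\ell\sin\alpha}\chi\zeta_j\Big),\qquad x_j=\zeta_j\qquad(j>k).$$

*Put $\mathbf e=(r_1,\dots,r_k,0,\dots,0)^\top$ and $W=\mathbf e^\perp$. Then $\mathbf x\in W$ and*

$$\tfrac12\mathrm{EL}(\hat{\boldsymbol\beta}_k)=\sup_{b,\boldsymbol\lambda}\sum_{i=1}^n\log\big(1+sr_i(b\mathbf x+(\mathbf A+\mathbf D)\boldsymbol\lambda)_i\big).$$

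*Given $\mathcal G$, the $p-1$ columns of $\mathbf A$ are independent standard Gaussian vectors in $W$. The columns of $\mathbf D$ lie in $W$, and $\|\mathbf D\|=O_{\mathbb P}(n^{-1/2}\log n)$.*

**Proof.** Condition on the errors. Write the first-phase design matrix as $\mathbf Q\mathbf S^{1/2}$. Here $\mathbf Q$ is a uniform orthonormal $p$-frame in $\mathbb R^k$, and $\mathbf S$ is an independent Wishart matrix with $k$ degrees of freedom.

Let $\mathbf f$ be the projection of $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le k}$ onto the column space of $\mathbf Q$. By rotational invariance, it can be represented as

$$\mathbf f=\ell\sin\alpha\,(\mathbf q_1\sin\alpha+\mathbf q_2\cos\alpha).$$

The residual vector $\boldsymbol\varepsilon-\mathbf f$ is then $(r_i)_{i\le k}$. The unit vector $\mathbf a=\mathbf Q^\top\mathbf f/\|\mathbf f\|$ is uniform, and $\mathbf f,\mathbf a,\mathbf S$ are independent. Given these three, $\mathbf Q$ sends $\mathbf a$ to $\mathbf f/\|\mathbf f\|$, and its restriction to $\mathbf a^\perp$ is a uniform isometry into $\{\mathbf q_1,\mathbf q_2\}^\perp$.

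We have $\hat{\boldsymbol\beta}_k-\boldsymbol\beta^0=\|\mathbf f\|\mathbf S^{-1/2}\mathbf a$. Given $\mathbf S$, its direction $\mathbf o$ is distributed as the direction of a $\mathcal N_p(\mathbf 0,\mathbf S^{-1})$ vector. It therefore has density

$$(\det\mathbf S)^{1/2}(\mathbf o^\top\mathbf S\mathbf o)^{-p/2}$$

with respect to the uniform law on the sphere.

Choose an orthogonal matrix $\mathbf O=\mathbf O(\mathbf o)$ with first column $\mathbf o$. Write $\mathbf O^\top\mathbf S\mathbf O=\mathbf T^\top\mathbf T$, where $\mathbf T$ is upper triangular with positive diagonal. For a fixed $\mathbf O$, Bartlett's decomposition would give independent entries, with $T_{jj}^2\sim\chi^2_{k-j+1}$ and standard normal entries above the diagonal. Conditioning on $\mathbf o$ multiplies their joint density by $T_{11}^{-p}\prod_jT_{jj}$. The entries thus remain independent, those above the diagonal remain standard normal, and

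$$T_{11}^2\sim\chi^2_{k-p+1},\qquad T_{jj}^2\sim\chi^2_{k-j+2}\quad(2\le j\le p).$$

The matrix $\mathbf S^{1/2}\mathbf O\mathbf T^{-1}$ is orthogonal, is a function of $(\mathbf S,\mathbf a)$, and has first column $\mathbf a$. Consequently,

$$\mathbf Q\mathbf S^{1/2}\mathbf O=\big[\mathbf f/\|\mathbf f\|,\ \mathbf Q'\big]\mathbf T,$$

where, given $\mathbf f$ and $\mathbf T$, $\mathbf Q'$ is a uniform $(p-1)$-frame in $\{\mathbf q_1,\mathbf q_2\}^\perp$. Put $\chi=T_{11}$. The first column of this matrix is $(x_i)_{i\le k}$, and $\|\hat{\boldsymbol\beta}_k-\boldsymbol\beta^0\|=\ell\sin\alpha/\chi$.

For $j\ge2$, write $T_{jj}^2=\tilde T_{jj}^2+E_j$, with independent $\tilde T_{jj}^2\sim\chi^2_{k-j}$ and $E_j\sim\chi_2^2$. Replace $T_{jj}$ by $\tilde T_{jj}$. By Bartlett's decomposition in dimension $k-2$, the components of the last $p-1$ columns in $\{\mathbf q_1,\mathbf q_2\}^\perp$ become independent standard Gaussian vectors. Their components along $\mathbf f$ are the independent standard normal variables $T_{1j}$. These columns are thus standard Gaussian in the orthogonal complement of the residual vector. They form the first $k$ rows of $\mathbf A$.

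Let $\mathbf D$ be the difference caused by the replacement, completed by zero rows. Since $k-p$ is of order $n$,

$$\|\mathbf D\|\le\max_jE_j/\tilde T_{jj}=O_{\mathbb P}(n^{-1/2}\log n).$$

Finally, the second-phase design multiplied by $\mathbf O$ is standard Gaussian and independent of the first phase. Its first column is $(\zeta_j)_{j>k}$, and its other columns complete $\mathbf A$. Rotating and rescaling the multiplier in (2.1) gives the stated formula. ∎

The last lemma is Gordon's inequality in the form used above.

**Lemma 3.** *Let $\mathbf A,\mathbf g,\mathbf h,g_0$ have independent standard normal entries, with compatible dimensions. Put*

$$\mathcal X=\mathbf u^\top\mathbf A\boldsymbol\lambda+g_0\|\mathbf u\|\|\boldsymbol\lambda\|,\qquad\mathcal Y=\|\boldsymbol\lambda\|\mathbf u^\top\mathbf g+\|\mathbf u\|\mathbf h^\top\boldsymbol\lambda.$$

*Let $\mathcal I$ be a $\sigma$-compact and $\mathcal J$ a compact subset of Euclidean spaces. Suppose that one of $\mathbf u,\boldsymbol\lambda$ is a continuous function on $\mathcal I$, and the other a continuous function on $\mathcal J$. For every continuous $f$ on $\mathcal I\times\mathcal J$,*

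$$\inf_{\mathcal I}\max_{\mathcal J}(\mathcal X+f)\ge_{\rm st}\inf_{\mathcal I}\max_{\mathcal J}(\mathcal Y+f),\qquad\sup_{\mathcal I}\min_{\mathcal J}(\mathcal X+f)\le_{\rm st}\sup_{\mathcal I}\min_{\mathcal J}(\mathcal Y+f).$$

**Proof.** At two pairs of indices,

$$\mathbb E\mathcal X\mathcal X'-\mathbb E\mathcal Y\mathcal Y'=(\|\mathbf u\|\|\mathbf u'\|-\mathbf u^\top\mathbf u')(\|\boldsymbol\lambda\|\|\boldsymbol\lambda'\|-\boldsymbol\lambda^\top\boldsymbol\lambda')\ge0,$$

with equality when the indices in $\mathcal I$ coincide. For finite centred Gaussian arrays with these properties, Gordon (1985) proves that, for all thresholds $c_{ij}$,

$$\mathbb P\Big[\bigcap_i\bigcup_j\{\mathcal X_{ij}\ge c_{ij}\}\Big]\ge\mathbb P\Big[\bigcap_i\bigcup_j\{\mathcal Y_{ij}\ge c_{ij}\}\Big].$$

This is the first inequality for finite sets. It extends to compact sets by continuity, and then to $\sigma$-compact $\mathcal I$ by monotone limits. The second inequality follows by changing signs. ∎

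## References

Anderson, T.W., The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, **6**, 170–176, 1955.

Chen, B., Pan, G., Yang, Q., Zhou, W., Large dimensional empirical likelihood. *Statistica Sinica*, **25**, 1659–1677, 2015.

Chen, J., Variyath, A.M., Abraham, B., Adjusted empirical likelihood and its properties. *Journal of Computational and Graphical Statistics*, **17**, 426–443, 2008.

Chen, S.X., Peng, L., Qin, Y.L., Effects of data dimension on empirical likelihood. *Biometrika*, **96**, 711–722, 2009.

Ciuperca, G., Salloum, Z., Empirical likelihood test for high-dimensional two-sample model. arXiv:1504.05690, 2015.

Gordon, Y., Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, **50**, 265–289, 1985.

Guo, H., Zou, C., Wang, Z., Chen, B., Empirical likelihood for high-dimensional linear regression models. *Metrika*, **77**, 921–945, 2014.

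Hjort, N.L., McKeague, I.W., Van Keilegom, I., Extending the scope of empirical likelihood. *The Annals of Statistics*, **37**, 1079–1111, 2009.

Portnoy, S., Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics*, **16**, 356–366, 1988.

Shen, X., Xu, L., An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418, 2026.

Stojnic, M., A framework to characterize performance of LASSO algorithms. arXiv:1303.7291, 2013.

Thrampoulidis, C., Abbasi, E., Hassibi, B., Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory*, **64**, 5592–5628, 2018.

Thrampoulidis, C., Oymak, S., Hassibi, B., Regularized linear regression: a precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory*, 1683–1709, 2015.

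Tsao, M., Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *The Annals of Statistics*, **32**, 1215–1221, 2004.

van der Vaart, A.W., *Asymptotic Statistics*. Cambridge University Press, 1998.

Wendel, J.G., A problem in geometric probability. *Mathematica Scandinavica*, **11**, 109–111, 1962.
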